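# False Limits of Block Coordinate Descent for Continuous-time System Identification with Nearly White Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block coordinate descent is regarded as generically consistent for additive single-input single-output (SISO) and multi-input single-output (MISO) continuous-time models. This paper studies how far that property can hold for zero-order-hold inputs and strictly proper submodels. For any additive structure with $M\ge2$ numerator coefficients, an open and dense set of continuous positive input spectra produces a false local minimum for an open set of true systems. This minimum attracts the Gauss–Newton version of the method. Such spectra come arbitrarily close to white noise in the Hölder–Zygmund norm of order $M-1$. For full numerators this exponent is sharp: in any norm of higher order, white noise has a neighborhood with no false stationary points among stable, minimal, unaliased models. No neighborhood serves all model orders, since every sufficiently smooth, positive, non-rational spectrum produces false saddle points for an open set of systems of some order.

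## I. Introduction

Continuous-time models that are sums of transfer functions can be estimated one submodel at a time [2], [3]. González, Classens, Rojas, Welsh and Oomen [1] analyze this approach when each submodel is fitted by Gauss–Newton (GN) or simplified refined instrumental variable (SRIVC) iterations. They conclude that, under persistent excitation, the true system is generically the only converging point [1, Cor. 4.1, Thm. 4.4]. As in [4], [5], the argument uses a matrix that is non-singular for almost all pairs of system and model denominators.

The converging model depends on the system, however, so it may fall in the exceptional set. Whether it does depends on the input spectrum. For white inputs and full numerators there are no false stationary points [6]–[8]. Further sufficient conditions involve positive realness or low-order ARMA inputs [5], [8], and particular colored inputs are known to create false minima [7]. Input design for avoiding false minima is treated in [9], and a recent uniqueness result for Kalman filter identification appears in [10]. To our knowledge, the published literature does not determine how much coloring the white-noise guarantee tolerates, or whether failure is exceptional among inputs.

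Our main contributions are the following.

- **C1** For every strictly proper additive structure with $M\ge2$ numerator coefficients, we construct false limits that attract the GN version of the method for an open set of systems. They arise from arbitrarily small perturbations of any smooth positive spectrum in the Hölder–Zygmund space $\Lambda_{M-1}$.
- **C2** For full numerators, we prove that small perturbations of white noise in $\Lambda_\alpha$, $\alpha>M-1$, create no false stationary point. The permitted size does not depend on the poles.
- **C3** For every positive non-rational spectrum whose autocovariances satisfy $\sum k^2|\hat w_k|<\infty$, we prove that an open set of systems of some order has false saddle points.

Section II describes the setups, and Section III characterizes the stationary points. Section IV proves C1–C3. An example is given in Section V, and Section VI concludes.

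*Notation:* The variable $z$ is the backward shift. Integrals are over the unit circle with normalized measure, and $\langle f,g\rangle_w=\int f\bar gw$. Functions have real Fourier coefficients unless they involve a complex parameter, as $k_a=1/(1-az)$ may. The Hardy space is $\mathcal H^2$, the projection onto it is $P_+$, and $T_fx=P_+(fx)$. *Zero-free* refers to the closed unit disc, and $C$ denotes constants. For $\alpha>0$, the space $\Lambda_\alpha$ has norm
$$\|f\|_{\Lambda_\alpha}=\|f\|_\infty+\sup_{k\ge1}k^\alpha\operatorname{dist}_\infty(f,\mathcal T_k),$$
where $\mathcal T_k$ is the set of trigonometric polynomials of degree at most $k$. It equals $C^\alpha$ for non-integer $\alpha$ and contains $C^\alpha$ otherwise. Multiplication and $P_+$ are bounded on it [11, Ch. III].

## II. System setups and asymptotic cost

Choose the sampling period as the unit of time. The additive SISO model is
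$$G(p,\boldsymbol\beta)=\sum_{i=1}^K\frac{B_i(p)}{A_i(p)},\qquad \deg B_i\le m_i<n_i=\deg A_i,\quad A_i(0)=1,$$
where $\boldsymbol\beta$ collects the coefficients. Put $n=\sum n_i$ and $M=\sum(m_i+1)$. The numerators are *full* if $m_i=n_i-1$ for all $i$, so that $M=n$.

We call $\boldsymbol\beta$ *admissible* if each submodel is stable and coprime, the denominators are pairwise coprime, and all poles satisfy $|\operatorname{Im}\lambda|<\pi$. The data are $y(t_k)=G(p,\boldsymbol\beta^*)u(t_k)+v(t_k)$, with $\boldsymbol\beta^*$ admissible.

**Assumption 2.1.** The input passes through a zero-order hold (ZOH). Its samples are zero-mean, stationary and independent of the stationary disturbance $v$. Their spectral density $w=\sum\hat w_kz^k$ is continuous and positive.

Write the ZOH equivalent of $G$ as $zg(z,\boldsymbol\beta)$. For simple poles,
$$G=\sum_j\frac{r_j}{p-\lambda_j}\quad\Longrightarrow\quad g=\sum_jb_jk_{a_j},\quad a_j=e^{\lambda_j},\quad b_j=r_j\frac{a_j-1}{\lambda_j}.\tag{1}$$
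With $g_*=g(\cdot,\boldsymbol\beta^*)$, the large-sample cost is, up to the noise variance,
$$V(\boldsymbol\beta)=\|g_*-g(\cdot,\boldsymbol\beta)\|_w^2.\tag{2}$$
In the MISO setup with uncorrelated inputs, the cost is a sum of terms of the form (2), one for each submodel. Our results apply to each term by taking $K=1$.

## III. Block coordinate descent and its stationary points

The method of [1] visits the submodels cyclically and runs GN or SRIVC iterations on each until convergence. We start each inner loop from the current estimate. If the normal matrices are non-singular, the fixed points of the method are stationary points of $V$ [1, Lemma 4.1].

An admissible stationary point is *false* if its transfer function differs from the true one. Let $\mathbf H=\frac12\nabla^2V$, and let $\mathbf N=\langle\nabla g,\nabla g^\top\rangle_w$ be the GN matrix. A false stationary point is a *trap* if $\mathbf H\succ0$ and, for every block $i$, the matrix $\mathbf I-\mathbf N_{ii}^{-1}\mathbf H_{ii}$ has spectral radius below one.

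A trap attracts the GN version of the method. Indeed, near a trap each inner loop converges to the local block minimizer. The Jacobian of a sweep is then the block Gauss–Seidel matrix of $\mathbf H\succ0$, whose spectral radius is below one [12]. By the implicit function theorem, a trap persists under small changes of $\boldsymbol\beta^*$ and uniformly small changes of $w$.

We will use the identity
$$P_+(wk_a)=(W(z)+W(a))k_a,\qquad W=\tfrac12\hat w_0+\sum_{k\ge1}\hat w_kz^k,\tag{3}$$
which follows from $P_+(z^{-k}k_a)=a^kk_a$.

Suppose now that the numerators are full. On admissible models, sampling is smoothly inverted by the principal matrix logarithm. Hence $\boldsymbol\beta\mapsto g=B/A$ is a local diffeomorphism onto coprime fractions with $\deg B<n=\deg A$ and $A(0)=1$. If $A_*$ is the denominator of $g_*$, then $e=g_*-g$ equals $\eta/(AA_*)$ with $\deg\eta<2n$. Stationarity reads
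$$\langle e,r/A^2\rangle_w=0\quad\text{for all polynomials $r$ of degree less than }2n.\tag{4}$$

Let $w\in\Lambda_\alpha$ for some $\alpha>0$. Then $w=|D|^2$, with $D$ analytic, continuous on the closed disc and zero-free. Define a functional $L$ and symmetric Hankel operators $H_f$ on $\mathcal H^2$ by
$$L(f)=\int zf\,D/\bar D,\qquad\langle H_fx,y\rangle=L(fxy).$$
The next lemma is a null-space form of the Geronimo–Case–Borodin–Okounkov identity [13], [14].

**Lemma 3.1.** *Let $A,A_*$ be zero-free polynomials of degree $n$. Put $\tilde A=z^nA(1/z)$ and $\Theta=\tilde A/A$, define $\tilde A_*,\Theta_*$ likewise, and let*
$$\rho=A_*/A,\qquad\rho_1=\Theta\Theta_*\rho,\qquad\rho_2=\Theta^2/\rho.$$
*The solutions $e=\eta/(AA_*)$, $\deg\eta<2n$, of (4) are in linear bijection with the solutions of $X=H_{\rho_1}H_{\rho_2}X$, through*
$$e=\rho_2X/\bar D+\bar z\bar Y/D,\qquad Y=-H_{\rho_2}X.\tag{5}$$
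*Moreover, $P_+(we)=D\rho_2X$.*

*Proof.* The functions $r/A^2$ form $\mathcal H^2\ominus\Theta^2\mathcal H^2$. Thus $e\in L^2$ satisfies (4) exactly when $we=D\rho_2X+\bar z\bar D\bar Y$ for some $X,Y\in\mathcal H^2$, which are then unique.

Since $\bar z\rho_1\bar e=z^{2n-1}\overline{AA_*e}/A^2$, the function $AA_*e$ is a polynomial of degree less than $2n$ exactly when $De$ and $\bar zD\rho_1\bar e$ lie in $\mathcal H^2$. As $\rho_1\bar\rho_2=1$, these two functions are
$$\rho_2XD/\bar D+\bar z\bar Y\qquad\text{and}\qquad\bar z\bar X+\rho_1YD/\bar D.$$
Their negative Fourier coefficients vanish exactly when $Y=-H_{\rho_2}X$ and $X=-H_{\rho_1}Y$. ∎

## IV. Consistency analysis

The first two subsections concern a fixed model structure. The last two fix the input and let the order grow.

### A. Traps near every smooth spectrum

The construction makes the correlation between the true system and slow models very small. A weak low-frequency ripple in the input spectrum then dominates the cost, and the model fits the ripple.

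**Theorem 4.1.** *Fix a structure with $M\ge2$ and a positive spectrum $w_0\in C^\infty$. Arbitrarily close to $w_0$ in $\Lambda_{M-1}$, there is a positive $C^\infty$ spectrum $w$ for which a non-empty open set of true systems has a trap. This set contains a system with any prescribed admissible denominators having simple roots. If $w_0$ is rational, so is $w$.*

*Proof. Step 1: flattening the correlation.* We first find $g_*$ with $g_*(1)\ne0$, and $w_1$ near $w_0$, such that
$$F_*:=P_+(w_1g_*)=O((z-1)^M).\tag{6}$$
The perturbations will have the form $U+\bar U$, with $U$ a real polynomial. By (3), for $g=\sum b_jk_{a_j}$,
$$P_+((U+\bar U)g)=Ug+\sum_jb_jU(a_j)k_{a_j}.\tag{7}$$
Call the derivatives of orders $0,\dots,M-2$ at $z=1$ the *jet* of a function. The sampled systems with the prescribed denominators form a space of dimension $M$. Hence it contains some $g_0\neq0$ for which $P_+(w_0g_0)$ has zero jet.

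For $g=g_0$, the jet of (7) can be chosen freely. To see this, let $g_0$ have $d$ non-zero coefficients $b_j$. Through the values $U(a_j)$, the sum in (7) matches any derivatives of orders below $d$. Since $g_0$ vanishes at $1$ to order less than $d$, the derivatives of $U$ at $1$ then adjust all higher orders.

Fix a finite-dimensional space $\mathcal U$ of polynomials on which this jet map is bijective. It remains so, with bounded inverse, for $g$ near $g_0$. Choose an admissible $g_*$ near $g_0$ with $g_*(1)\ne0$. A small $U\in\mathcal U$ then cancels the jet of $P_+(w_0g_*)$.

It remains to cancel the derivative of order $M-1$. Let
$$U_J=\sum_{j=1}^J2^{-j(M-1)}z^{2^j}.$$
These polynomials are bounded in $\Lambda_{M-1}$ and have bounded jets, while $U_J^{(M-1)}(1)\sim J$. After subtracting a bounded element of $\mathcal U$ from $U_J$, expression (7) for $g_*$ has zero jet, and its next derivative is asymptotic to $Jg_*(1)$. Adding a multiple of size $O(1/J)$ of this polynomial to $U$ gives (6).

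*Step 2: adding the ripple.* Fix an admissible $\boldsymbol\beta_0$ with simple poles. For $\boldsymbol\beta$ near $\boldsymbol\beta_0$, let $zg_\delta(z,\boldsymbol\beta)$ be the ZOH equivalent of $G(p/\delta,\boldsymbol\beta)$. By (1),
$$g_\delta=\sum_jb_jk_{a_j},\qquad a_j=e^{\delta\lambda_j},\qquad b_j=r_j(a_j-1)/\lambda_j=O(\delta).$$
For small $\delta$ and $|\nu|\le\pi/\delta$, we have $|1-e^{\delta(\lambda_j-\mathrm i\nu)}|\ge\delta(1+|\nu|)/C$. Therefore
$$|g_\delta(e^{-\mathrm i\delta\nu},\boldsymbol\beta)|\le\frac C{1+|\nu|},\qquad g_\delta(e^{-\mathrm i\delta\nu},\boldsymbol\beta)\to G(\mathrm i\nu,\boldsymbol\beta)\quad(\delta\to0).\tag{8}$$
The same holds for the derivatives in $\boldsymbol\beta$, uniformly near $\boldsymbol\beta_0$. Put
$$\epsilon=\delta^{M-1/2},\qquad w=w_1+2\epsilon\operatorname{Re}g_\delta(\cdot,\boldsymbol\beta_0),\qquad\kappa=\epsilon g_*(1)/w_1(1).$$
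The $C^{M-1}$ norm of $w-w_1$ is $O(\epsilon\delta^{1-M})=O(\delta^{1/2})$.

*Step 3: the rescaled cost.* Consider the models $\kappa G(p/\delta,\boldsymbol\beta)$. Their parameters are a diagonal rescaling of $\boldsymbol\beta$, which does not affect the definition of a trap. Their cost is
$$V_\delta(\boldsymbol\beta)=\|g_*\|_w^2+\kappa^2\|g_\delta\|_w^2-2\kappa\langle g_*,g_\delta\rangle_w.$$
By (6),
$$\langle g_*,g_\delta\rangle_{w_1}=\sum_jb_jF_*(a_j)=O(\delta^{M+1})=o(\epsilon\delta).$$
This bound also holds for derivatives in $\boldsymbol\beta$, because those of $a_j$ and $b_j$ are $O(\delta)$.

Let $(\cdot,\cdot)$ and $\|\cdot\|$ be the continuous-time $\mathcal H^2$ inner product and norm, and let $G_0=G(\cdot,\boldsymbol\beta_0)$. The product $G_0G$ is stable with relative degree at least two, so its integral over the imaginary axis vanishes. Dominated convergence and (8) give
$$\frac{\|g_\delta\|_w^2}{\delta}\to w_1(1)\|G\|^2,\qquad\frac{\langle g_*,g_\delta\rangle_w}{\epsilon\delta}\to g_*(1)(G_0,G).$$
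Consequently, in $C^2$ near $\boldsymbol\beta_0$,
$$\frac{V_\delta(\boldsymbol\beta)-\|g_*\|_w^2}{\kappa^2\delta\,w_1(1)}\to\|G(\cdot,\boldsymbol\beta)-G_0\|^2-\|G_0\|^2.$$

Half the Hessian of the limit at $\boldsymbol\beta_0$ is the Gram matrix of $\nabla G$, which is positive definite by admissibility. Thus $V_\delta$ has a non-degenerate local minimum that tends to $\boldsymbol\beta_0$. By (8), the rescaled GN matrix tends to the same Gram matrix, so $\mathbf I-\mathbf N_{ii}^{-1}\mathbf H_{ii}\to\mathbf 0$. The model at this minimum is admissible and tends to zero, while $g_*\neq0$ is fixed. Hence it is a trap for small $\delta$, and it persists for nearby true systems. ∎

**Corollary 4.1.** *For each structure with $M\ge2$, the spectra that produce a trap for a non-empty open set of systems are open and dense, in the uniform norm, among continuous positive spectra.*

*Proof.* Traps persist under uniformly small changes of $w$, and smooth spectra are dense. ∎

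**Remark 4.1.** These inputs are persistently exciting of every order. Near the trap, all iterates are stable, coprime and unaliased, and the GN matrix is non-singular. Therefore "generically" in [1, Cor. 4.1, Thm. 4.4] cannot be strengthened to "for almost every true system". The trap also persists for large sample sizes whenever the sample cost converges locally in $C^2$ and the sample GN matrix converges locally uniformly. We make no claim of attraction for SRIVC or for global block minimization.

### B. Sharpness of the smoothness exponent

**Theorem 4.2.** *Let the numerators be full and let $\alpha>n-1$. There is $\epsilon_0=\epsilon_0(n,\alpha)>0$ such that, if $\|w-1\|_{\Lambda_\alpha}<\epsilon_0$, no admissible true system has a false stationary point.*

*Proof.* By Lemma 3.1, it suffices to show that $X=H_{\rho_1}H_{\rho_2}X$ forces $X=0$. We use a fractional weight, in the spirit of Helson and Szegő [15].

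On the upper half circle, the phases of $\Theta$ and $\Theta_*$ both increase from $0$ to $n\pi$. Since $\Theta/\Theta_*=\rho/\bar\rho$, it follows that $|\arg\rho|\le n\pi/2$. Choose $\gamma$ with $n-1<\gamma<\min(\alpha,n)$, and put $\mu=\rho^{(n-\gamma)/(2n)}$. Then
$$\operatorname{Re}(\mu/\bar\mu)\ge c_0:=\cos\big((n-\gamma)\pi/2\big)>0.$$
Hence the operators $T_{1/\mu}T_{\bar\mu}=T_{\mu/\bar\mu}^{-1}$ and $T_\mu T_{1/\bar\mu}=T_{\bar\mu/\mu}^{-1}$ have norm at most $1/c_0$.

Let $f_1=\rho_1/\mu^2$ and $f_2=\rho_2\mu^2$. Then $H_{\rho_1}=T_{\bar\mu}H_{f_1}T_\mu$ and $H_{\rho_2}=T_{1/\bar\mu}H_{f_2}T_{1/\mu}$, so
$$\|X/\mu\|_2\le c_0^{-2}\|H_{f_1}\|\,\|H_{f_2}\|\,\|X/\mu\|_2.\tag{9}$$
In the disc, $|\rho^{\pm1}|\le(2/(1-|z|))^n$. Thus $|f_i|\le(2/(1-|z|))^\gamma$, whatever the poles.

Let $\epsilon=\|w-1\|_{\Lambda_\alpha}$ be small. Since multiplication and $P_+$ are bounded on $\Lambda_\alpha$, we have $\|D/\bar D-1\|_{\Lambda_\alpha}\le C\epsilon$. We may therefore write
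$$D/\bar D=1+\sum_{j\ge1}s_j,\qquad s_j\in\mathcal T_{2^j},\qquad\|s_j\|_\infty\le C\epsilon2^{-j\alpha}.$$
The constant $1$ contributes nothing to $L$. In the term with $s_j$, move the contour to $|z|=1-2^{-j}$. There $|s_j|\le4\|s_j\|_\infty$, by the maximum principle applied to $z^{2^j}s_j$. This gives
$$|L(f_ixy)|\le C\epsilon\sum_{j\ge1}2^{j(\gamma-\alpha)}\|x\|_2\|y\|_2.$$
So $\|H_{f_i}\|\le C(n,\alpha)\epsilon$, and (9) gives $X=0$ for small $\epsilon$. ∎

For full numerators and $n\ge2$, Theorems 4.1 and 4.2 give an exact threshold: **white noise has a $\Lambda_\alpha$-neighborhood free of false stationary points if and only if $\alpha>n-1$.** The same statement holds for traps.

### C. False stationary points for a fixed input

The neighborhood in Theorem 4.2 depends on $n$. The next result shows that the intersection of these neighborhoods over all orders contains only rational spectra.

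**Theorem 4.3.** *Let $w$ be positive and not rational, with $\sum k^2|\hat w_k|<\infty$. For some $K$, a non-empty open set of systems with $K$ submodels of orders $(n_i,m_i)=(2,1)$ has a false stationary point, which is a non-degenerate saddle. The same holds for a single submodel of order $2K$ with a full numerator.*

The proof rests on the inequality
$$L(e^\phi x^2)\,L(e^{-\phi}y^2)\le\|x\|_2^2\|y\|_2^2\quad\text{for all real polynomials $\phi$ and all }x,y\in\mathcal H^2.\tag{10}$$
We show here that any violation of (10) produces the required saddles. Subsection D shows that (10) forces $w$ to be rational.

Let $\mathcal A$ be the real Banach algebra of series $f=\sum_{k\ge0}\hat f_kz^k$ with $\sum(k+1)^2|\hat f_k|<\infty$. By the Wiener–Lévy theorem, $D^{\pm1}\in\mathcal A$ and $\sum(k+1)^2|L(z^k)|<\infty$. The norm $\|H_f\|_*=\sum(k+1)|L(fz^k)|$ dominates both the trace norm and the norm from $\mathcal H^2$ to $\mathcal H^\infty$. If $f=O(z^m)$, then
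$$\|H_f\|_*\le\sup_j|\hat f_j|\sum_{k\ge m}(k+1)^2|L(z^k)|.\tag{11}$$
The treatment of singular vectors below follows ideas of Adamjan, Arov and Krein [16].

**Lemma 4.4.** *If (10) fails, there are $f_1,f_2,x\in\mathcal A$ such that:*

1. *$f_2$ and $x$ are zero-free, $f_2(0)=1$, and $\|f_1f_2\|_\infty<1$;*
2. *$x$ spans the kernel of $I-H_{f_1}H_{f_2}$;*
3. *$\det(I-H_fH_{f_2})$ takes both signs at functions $f$ that are positive on $[-1,1]$ and arbitrarily close to $f_1$.*

*Proof.* For $\rho=e^\phi$, the operators $H_\rho$ and $H_{1/\rho}$ have eigenvalues $\lambda,\lambda'$ with $\lambda\lambda'>1$. This condition is open in $\rho\in\mathcal A$.

*Simple singular values.* Mazur's theorem states that a continuous convex function on a separable Banach space is Gateaux differentiable on a dense $G_\delta$ set [17]. Apply it, for every $k$, to the sum of the $k$ largest singular values $\sigma_i$ of $H_\rho$. For any orthonormal singular pairs $(x_i,y_i)$ belonging to these values, $f\mapsto\sum_{i\le k}L(fx_iy_i)$ is a subgradient. Its value at $f=\rho q$ is $\sum_{i\le k}\sigma_i\int q|x_i|^2$.

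Where all these sums are differentiable, the subgradients are unique. All unit vectors in the singular space of a non-zero singular value then have the same modulus. Two orthonormal vectors in such a space would satisfy $|x_1|=|x_2|=|x_1+x_2|/\sqrt2$, and hence $x_1^2+x_2^2=0$. This is impossible, as both are real on $(-1,1)$.

By Baire's theorem, we may thus assume that all non-zero singular values of $H_\rho$ and $H_{1/\rho}$ are simple. We may also assume that $|\lambda'|=\|H_{1/\rho}\|$. Indeed, if a dominant eigenvalue of either operator has the sign of $\lambda$, we use it, exchanging $\rho$ and $1/\rho$ if needed. Otherwise we use both dominant eigenvalues.

*Zeros of eigenvectors.* Let $H_\rho x=\lambda x$ and $H_{1/\rho}y=\lambda'y$. A remote tail block of either Hankel matrix has small norm on both $\mathcal H^2$ and $\mathcal A$. Solving for the tails of $x$ and $y$ by a Neumann series gives $x,y\in\mathcal A$.

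Suppose that $x(\zeta)=0$ with $|\zeta|=1$. Write $x=(\zeta-z)q$, with $q$ in complex $\mathcal H^2$. Let $q^\sharp$ have the conjugate coefficients, and let $S=T_{\bar z}$. Then
$$(\zeta-S)H_\rho q=\lambda x,\qquad(\zeta-S)(zq^\sharp)=-\zeta x.$$
As $\zeta-S$ is injective, $H_\rho q=-\lambda\bar\zeta zq^\sharp$. Applying $S$ and conjugating coefficients gives $H_\rho(zq^\sharp)=-\lambda\zeta q$. Thus $H_\rho^2q=\lambda^2q$, which contradicts simplicity. The same argument applies to $y$.

Hence $x=\iota x_o$ and $y=\iota'y_o$, with finite real Blaschke products $\iota,\iota'$ and zero-free $x_o,y_o$. Since $\langle H_{1/\rho}y_o,\iota'y\rangle=\lambda'\|y\|_2^2$ and $\lambda'$ is dominant, simplicity makes $\iota'$ constant. Also, $L(\rho\iota^2x_oq)=\lambda\langle x,\iota q\rangle$ gives $H_{\rho\iota^2}x_o=\lambda x_o$. Rename $x_o$ as $x$, and put
$$f_1=\frac{\rho\iota^2x}{\lambda y},\qquad f_2=\frac y{\lambda'\rho x},$$
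with $y$ scaled so that $f_2(0)=1$. Then $H_{f_1}y=x$, $H_{f_2}x=y$ and $f_1f_2=\iota^2/(\lambda\lambda')$. This proves 1) and shows that $f_1\ge0$ on $[-1,1]$.

*The kernel.* Write a fixed vector of $H_{f_1}H_{f_2}$ as $xa$, and put $yb=H_{f_2}(xa)$. For polynomials $q$,
$$\langle xa,q\rangle=L(f_1ybq)=\langle x,bq\rangle,\qquad\langle yb,q\rangle=L(f_2xaq)=\langle y,aq\rangle.$$
So $(a-\bar b)x$ has only negative frequencies, and $(a-\bar b)\bar y$ only positive ones. The function $(a-\bar b)x\bar y$ has both properties and therefore vanishes. Hence $a$ is constant, which proves 2).

The cokernel is spanned by $y$. By Jacobi's formula, the derivative of the determinant along $f=f_1(1+tx/y)$ at $t=0$ is a non-zero multiple of $L(f_1xy)=\|x\|_2^2$. Taking small $t$ of both signs, and then adding small positive constants to $f$, proves 3). ∎

**Lemma 4.5.** *If (10) fails, the conclusion of Theorem 4.3 holds.*

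*Proof.* Let $H',H''$ be close to $H_{f_1},H_{f_2}$ in $\|\cdot\|_*$. By compactness and Lemma 4.4, any unit fixed vector $X$ of $H'H''$ is uniformly close to $\pm x/\|x\|_2$. We make all approximations below so accurate that $|X|$ has a fixed positive lower bound on the closed disc.

*Construction.* Choose a polynomial $Q$ near $1/f_2$ with $Q(0)=1$. Choose polynomials $R_0,R_1$ near $f_1$ and positive on $[-1,1]$, such that $\det(I-H_{R_\tau}H_{1/Q})$ has opposite signs at $\tau=0,1$. For $\tau\in[0,1]$, put $R_\tau=(1-\tau)R_0+\tau R_1$. We may assume that $|R_\tau|<|Q|$ on the circle. For large even $n$ and $0<c<1$, let
$$A=1+cz^n,\qquad A_*=Q+z^nR_\tau(1/z).$$
Both are zero-free by Rouché's theorem. The function $z^nQ(1/z)$ is positive near $\pm1$ and tends to zero uniformly on the rest of $[-1,1]$. So $\tilde A_*=R_\tau+z^nQ(1/z)$ has no real roots for large $n$, and neither has $\tilde A=z^n+c$.

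If $d$ bounds the degrees of $Q$ and $R_\tau$, then
$$\rho_1=\frac{\tilde A_*\Theta}{1+cz^n}=cR_\tau+O(z^{n-d}),\qquad\rho_2=\frac{\Theta\,(c+z^n)}{A_*}=\frac{c^2}Q+O(z^{n-d}).$$
Their Taylor coefficients are bounded uniformly in $n,c,\tau$, because the coefficients of $\Theta$ have absolute sum at most $3$ and $\rho_2$ is uniformly bounded. By (11), $H_{\rho_1},H_{\rho_2}$ approach $H_{R_\tau},H_{1/Q}$ as $n\to\infty$ and $c\to1$, jointly and uniformly in $\tau$.

Fix a large $n$. For every $c$ near $1$, some $\tau$ gives $\det(I-H_{\rho_1}H_{\rho_2})=0$. A unit fixed vector $X$ then yields a solution $e\neq0$ of (4).

*Admissibility.* Let $c\uparrow1$. The roots $a_j$ of $\tilde A$ tend to distinct non-real points $\zeta_j$ of the circle, while those of $\tilde A_*$ stay in a compact subset of the disc. By (5), $\eta=AA_*e$ stays bounded. Partial fractions therefore give $e=g_*-g$, with $g_*=B_*/A_*$, $g=\sum b_jk_{a_j}$, and bounded $B_*$ and $b_j$.

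The function $F=P_+(we)=DX\tilde A^2/(AA_*)$ has a double zero at each $a_j$. Since $A(a_j)=1-c^2$, we have $|F''(a_j)|\to\infty$. With $\varepsilon=1-|a_j|^2$, identity (3) also gives
$$F''(a_j)=O(1)-2\bar b_j\bar a_j^2\,w(\zeta_j)\,\varepsilon^{-3}(1+o(1)),$$
because only the term containing $k_{\bar a_j}$ is unbounded. Thus $b_j\ne0$, and $g$ is the sampled form of an admissible model. Moreover,
$$\varepsilon^3|F''(a_j)/b_j|\to2w(\zeta_j).\tag{12}$$

*Non-degeneracy.* In the conjugate-symmetric coordinates $(b_j,a_j)$, half the Hessian form is
$$\Big\|\sum_j\big(\dot b_jk_{a_j}+b_j\dot a_j\,\partial_ak_{a_j}\big)\Big\|_w^2-\sum_jb_jF''(a_j)\dot a_j^2.$$
Write the function inside the norm as
$$\sum_j\sqrt\varepsilon\,k_{a_j}\Big(s_j+t_j\frac{z-\bar a_j}{1-a_jz}\Big),\qquad t_j=\varepsilon^{-3/2}b_j\dot a_j.$$
For each $j$, the two functions multiplying $s_j$ and $t_j$ are orthonormal in unweighted $L^2$. Their squared modulus is a Poisson kernel that concentrates at $\bar\zeta_j$. By (12), the form equals
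$$\sum_jw(\zeta_j)\big(|s_j|^2+|t_j|^2-2\operatorname{Re}(e^{\mathrm i\vartheta_j}t_j^2)\big)$$
for some phases $\vartheta_j$, up to a form that tends to zero. Each conjugate pair contributes eigenvalues proportional to $1,1,3,-1$. So $g$ is a non-degenerate saddle for $c$ near $1$.

The saddle persists, and remains false, for all systems near $g_*$. These include systems with simple non-real poles and non-zero residues. By (1), such systems are ZOH equivalents of admissible systems of either stated structure, with $K=n/2$. ∎

### D. Rationality of the spectrum

In this subsection, polynomials are real unless stated otherwise, and $\|\cdot\|$ is the uniform norm on the circle. We first turn the one-sided inequality (10) into a two-sided bound.

**Lemma 4.6.** *If (10) holds, there is a non-constant polynomial $\psi$ such that, for all $\phi\in\operatorname{span}(\psi,\psi^2)$ and all polynomials $q,q'$,*
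$$|L(e^\phi q)L(e^{-\phi}q')|\le C(1+\|\phi\|)^2\|q\|\|q'\|.\tag{13}$$

*Proof.* Put $J(\phi)=-L(e^\phi)L(e^{-\phi})$. If $\|q\|,\|q'\|<1$, then $1\pm q$ and $1\pm q'$ are squares in $\mathcal H^2$. Adding (10) for the two pairs with equal signs, and using homogeneity, gives
$$|L(e^\phi q)L(e^{-\phi}q')|\le(4+J(\phi))\|q\|\|q'\|.\tag{14}$$
It remains to bound $J$ from above.

When $J(\chi)>4$, define $E_\chi(q)=L(e^\chi q)/L(e^\chi)$. By (10) and (14),
$$E_\chi(x^2)\ge-\|x\|_2^2/J(\chi),\qquad|E_\chi(q)|\le2\|q\|.\tag{15}$$
Along a line $\chi_t=\chi+t\phi$ in this region, let $h(t)=\log J(\chi_t)$. Then $h'=E_{\chi_t}\phi-E_{-\chi_t}\phi$. Also, $h''$ is the sum of the two variances $E((\phi-E\phi)^2)$ for $E=E_{\pm\chi_t}$. Hence
$$h''\ge-18\|\phi\|^2e^{-h}.$$

Let $\mathcal E_\pm$ be the set of polynomials $\phi$ for which some polynomial $\chi$ satisfies
$$J(\chi)>4,\qquad\pm L(e^\chi)>0,\qquad(E_\chi-E_{-\chi})\phi>6\|\phi\|J(\chi)^{-1/2}.$$
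These sets are open, and $\mathcal E_-=-\mathcal E_+$. For such a pair, $(h')^2-36\|\phi\|^2e^{-h}$ starts positive and is non-decreasing while $h'>0$. So $h'$ stays above a positive constant for $t\ge0$. It follows that $J(\chi_t)\to\infty$ and that $L(e^{\chi_t})$ keeps its sign.

The sets $\mathcal E_+$ and $\mathcal E_-$ are disjoint. Indeed, for any other $\chi'$, the function $e^{\chi'-\chi}$ is a positive constant plus a square. By (15), $L(e^{\chi'+t\phi})$ eventually has the sign of $L(e^{\chi_t})$.

If $\phi\notin\mathcal E_+\cup\mathcal E_-$, then $\frac d{dt}\sqrt{J(t\phi)}\le3\|\phi\|$ wherever $J>4$. As $J(0)\le0$, we obtain $J(\phi)\le(2+3\|\phi\|)^2$. If $\mathcal E_+$ is empty, $\psi=z$ therefore works.

Otherwise, take $\phi_0\in\mathcal E_+$ and follow its ray. Since $h'$ is bounded, there are $t_k\to\infty$ with $\limsup h''(t_k)\le0$. Along a subsequence, $E_{\pm\chi_{t_k}}$ converge on polynomials to functionals $E^\pm$. These are non-negative on squares and give $\phi_0$ zero variance. By Cauchy–Schwarz, $E^\pm$ annihilates all multiples of $\phi_0-E^\pm\phi_0$.

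Let $\Delta=E^+-E^-$. Then $\Delta\phi_0>0$, and $\pm\Delta\phi>0$ implies $\phi\in\mathcal E_\pm$. By openness and disjointness, $\ker\Delta$ meets neither set. Hence $\psi=(\phi_0-E^+\phi_0)(\phi_0-E^-\phi_0)$ works. ∎

The last step uses Luecking's theorem [18], as extended by Alexandrov and Rozenblum [19]: *if $T$ is a compactly supported distribution on $\mathbb C$ and the matrix $[\langle T,\zeta^j\bar\zeta^k\rangle]_{j,k\ge0}$ has finite rank, then $T$ has finite support.*

**Lemma 4.7.** *If (10) holds, then $w$ is rational.*

*Proof.* It suffices to find a complex polynomial $\Pi\ne0$ with $L(\Pi z^k)=0$ for all $k\ge0$. Then $\Pi D/\bar D$, and hence $\Pi/\bar D$, has no negative frequencies. The latter has none above $\deg\Pi$, so it is a polynomial and $D$ is rational.

We may assume that $L(q')\ne0$ for some polynomial $q'$. Take $\psi$ from Lemma 4.6 with $\|\psi\|=1$, and fix a polynomial $q$. For entire functions $\Psi(a,b)$, define
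$$\ell(\Psi)=(L\otimes L)\big[q(z)q'(z')\Psi(\psi(z),\psi(z'))\big].$$
Put $\xi=(a-b)/\mathrm i$ and $\sigma=a+b$, and let $F_k(s,t)=\ell(\sigma^ke^{\mathrm i(s\xi+t\xi\sigma)})$. The exponent equals $(sa+ta^2)-(sb+tb^2)$, so (13) gives
$$|F_k(s,t)|\le C2^k(1+|s|+|t|)^2\quad\text{on }\mathbb R^2.$$
Also, $F_k$ is entire and is $O(e^{2|s|+2|t|})$ on $\mathbb C^2$. By the Paley–Wiener–Schwartz theorem, $F_k(s,t)=\langle S_k,e^{\mathrm i(sx+ty)}\rangle$ for distributions $S_k$ supported in $[-2,2]^2$. Fourier inversion and differentiation of $F_k$ give
$$|\langle S_k,\varphi\rangle|\le C2^k\|\varphi\|_{C^4},\qquad x^kS_k=y^kS_0.$$
If $\varphi$ has compact support in $\{|y|>3|x|\}$, then
$$\langle S_0,\varphi\rangle=\langle S_k,(x/y)^k\varphi\rangle=O\big(k^4(2/3)^k\big)\to0.$$
So $S_0$ is supported in $\{|y|\le3|x|\}$.

Choose $\chi\in C_c^\infty(\mathbb R)$ equal to one on $[-4,4]$, and define
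$$\langle T,\varphi\rangle=\langle S_0,\;x^5\chi(y/x)\varphi(x,y/x)\rangle.$$
The function on the right extends by zero across $x=0$ as a $C^4$ function. Thus $T$ is a compactly supported distribution in two variables $(x,r)$. Its moments are
$$\langle T,x^jr^k\rangle=\langle S_k,x^{j+5}\rangle=\ell(\xi^{j+5}\sigma^k).$$
For the first equality, insert the factor $1-\chi(x/\delta)$ on both sides and use $S_k=(y/x)^kS_0$ for $x\ne0$. The omitted test functions have $C^4$ norm $O(\delta)$.

With $\zeta=(r+\mathrm ix)/2$, the moment identity becomes
$$\langle T,\zeta^j\bar\zeta^k\rangle=\ell(\xi^5a^jb^k).$$
This matrix has rank at most six, because $\ell$ is a product functional. Hence $T$ has finite support, and $P(\zeta)T=0$ for some complex polynomial $P\neq0$. It follows that
$$L\big(q\,P(\psi)P_1(\psi)\psi^j\big)=0\quad(j\ge0),\qquad P_1(a):=L\big(q'(a-\psi)^5\big).$$
Here $P_1\ne0$, since its leading coefficient is $L(q')$.

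Apply this to $q=z^i$ for $0\le i<\deg\psi$, and let $\Pi$ be the product of the resulting polynomials $P(\psi)P_1(\psi)$. Since the functions $z^i\psi^j$ span all polynomials, $\Pi$ has the required property. ∎

*Proof of Theorem 4.3.* By Lemma 4.7, inequality (10) fails. Lemma 4.5 then applies. ∎

## V. Example

We give a closed-form instance of a trap, with two first-order submodels. Let $\tau_1\ne\tau_2$ be positive, let $a_j=e^{-1/\tau_j}$, and let $0<\gamma<1/2$. Consider
$$G^*(p)=\frac{1+\gamma+\gamma a_2}{1+\tau_1p}-\frac{1+\gamma+\gamma a_1}{1+\tau_2p}.$$
For $w_1=1+2\gamma\cos\omega$, identity (3) gives $F_*(1)=0$, while $g_*(1)=\gamma(a_2-a_1)\ne0$. Steps 2 and 3 in the proof of Theorem 4.1 use $M$ only as the order of vanishing in (6), so they apply with $M$ replaced by $1$.

Taking $G_0=1/(1+p)+1/(1+p/2)$ gives the ARMA spectrum
$$w=1+2\gamma\cos\omega+2\sqrt\delta\,\operatorname{Re}\sum_{j=1}^2\frac{1-e^{-j\delta}}{1-e^{-j\delta}e^{\mathrm i\omega}},\qquad\|w-1\|_\infty\le2\gamma+4\sqrt\delta.$$
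For each $\gamma$ and all sufficiently small $\delta$, there is a trap whose time constants are asymptotic to $1/\delta$ and $1/(2\delta)$. These are the time constants of the input filter, whatever the values of $\tau_1$ and $\tau_2$. Under exactly white noise, the same system has no false stationary point.

## VI. Conclusions

Persistence of excitation does not make block coordinate descent consistent for almost every system. With ZOH inputs and at least two numerator coefficients, an open and dense set of spectra traps the GN version of the method for an open set of systems, although that set of systems may be small. For full numerators of total order $n\ge2$, the white-noise guarantee survives small $\Lambda_\alpha$ perturbations exactly when $\alpha>n-1$. Among sufficiently smooth positive spectra, only rational ones can exclude false stationary points at every order. Whether the traps also attract the SRIVC version is not settled here.

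## References

[1] R. A. González, K. Classens, C. R. Rojas, J. S. Welsh and T. Oomen, "Statistical analysis of block coordinate descent algorithms for linear continuous-time system identification," *IEEE Control Systems Letters*, 2024, arXiv:2404.09071.

[2] H. Garnier, M. Gilson, P. C. Young and E. Huselstein, "An optimal IV technique for identifying continuous-time transfer function model of multiple input systems," *Control Engineering Practice*, vol. 15, 2007.

[3] R. A. González, C. R. Rojas, S. Pan and J. S. Welsh, "Parsimonious identification of continuous-time systems: A block-coordinate descent approach," *IFAC World Congress*, 2023.

[4] S. Pan, R. A. González, J. S. Welsh and C. R. Rojas, "Consistency analysis of the simplified refined instrumental variable method for continuous-time systems," *Automatica*, vol. 113, 2020.

[5] T. Söderström and P. Stoica, *Instrumental Variable Methods for System Identification*. Springer, 1983.

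[6] K. J. Åström and T. Söderström, "Uniqueness of the maximum likelihood estimates of the parameters of an ARMA model," *IEEE Transactions on Automatic Control*, vol. 19, 1974.

[7] T. Söderström, "On the uniqueness of maximum likelihood identification," *Automatica*, vol. 11, 1975.

[8] T. Söderström and P. Stoica, "Some properties of the output error method," *Automatica*, vol. 18, 1982.

[9] D. Eckhard, A. S. Bazanella, C. R. Rojas and H. Hjalmarsson, "Input design as a tool to improve the convergence of PEM," *Automatica*, vol. 49, 2013.

[10] L. Simpson and M. Diehl, "Identification of a Kalman filter: consistency of local solutions," arXiv:2601.04198, 2026.

[11] A. Zygmund, *Trigonometric Series*, 2nd ed. Cambridge University Press, 1959.

[12] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

[13] J. S. Geronimo and K. M. Case, "Scattering theory and polynomials orthogonal on the unit circle," *Journal of Mathematical Physics*, vol. 20, 1979.

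[14] A. Borodin and A. Okounkov, "A Fredholm determinant formula for Toeplitz determinants," *Integral Equations and Operator Theory*, vol. 37, 2000.

[15] H. Helson and G. Szegő, "A problem in prediction theory," *Annali di Matematica Pura ed Applicata*, vol. 51, 1960.

[16] V. M. Adamjan, D. Z. Arov and M. G. Krein, "Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem," *Mathematics of the USSR-Sbornik*, vol. 15, 1971.

[17] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed. Springer, 1993.

[18] D. H. Luecking, "Finite rank Toeplitz operators on the Bergman space," *Proceedings of the American Mathematical Society*, vol. 136, 2008.

[19] A. Alexandrov and G. Rozenblum, "Finite rank Toeplitz operators: some extensions of D. Luecking's theorem," *Journal of Functional Analysis*, vol. 256, 2009. See also G. Rozenblum, arXiv:0904.0171, Thm. 4.1.
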